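\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, thmtools, thm-restate}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{theoremintro}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SG}{\mathcal{S}_{\mathcal{G}}}
\newcommand{\ER}{\exists\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Sample Size Requirements of Pseudo-likelihood Estimators: Universality and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pseudo-likelihood estimators for graphical models can exist with far fewer observations than variables. The least sample size $\rho$ that guarantees a unique estimate almost surely is known to lie between the Gaussian maximum likelihood threshold and the generic completion rank of the graph, but no exact description of it has been found. We determine how hard it is to compute. For every fixed $n\geq 8$, deciding whether $\rho>n$ is complete for the existential theory of the reals, and in particular NP-hard, even when the two known bounds differ by one. The underlying reason is a universality theorem: up to a null set, the samples for which the estimator fails to exist can be the preimage of any prescribed semialgebraic set defined over $\mathbb{Q}$. We also prove completeness for existence with positive probability, and for the general position versions of both the pseudo-likelihood and the Gaussian sample size problems. Finally, the probability of failure can be positive and yet doubly exponentially small in the number of variables.
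\end{abstract}

\section{Introduction}

Sparsity allows an inverse covariance matrix to be estimated from fewer observations than there are variables. How many observations a given graph $\G$ requires is a question that goes back to \citet{dempster}. For the Gaussian \textsc{mle}, the least sample size that suffices almost surely is the maximum likelihood threshold $\gamma$. It equals the clique number when $\G$ is chordal \citep{buhl}. In general it is at most the generic completion rank $\ell$, which can be computed by randomized linear algebra \citep{uhler, gross}, and it can be smaller \citep{blekherman}.

Pseudo-likelihood methods \citep{besag} replace the likelihood by a sum of regression losses. The two standard convex versions are \textsc{concord} \citep{khare} and a reparametrization of \textsc{space} \citep{peng, lee} known as \textsc{conspace}. \citet{roycraft} showed that the two need the same sample size $\rho$ for almost sure existence and uniqueness, and that
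\[
\gamma\leq\rho\leq\ell .
\]
They observed that these numbers agree on many familiar graphs, and proposed a symbolic procedure for improving the upper bound. The problem that remains is to find $\rho$ itself. One would like a formula, a combinatorial criterion, or at least a rank computation like the one for $\ell$.

Our first result shows that no efficient answer of any of these kinds exists, under standard assumptions in complexity theory. Write $\ER$ for the class of problems that reduce to the solvability of real polynomial systems. It contains NP.

\begin{theoremintro}
For every fixed $n\geq 8$, deciding whether $\rho(\G)>n$ is $\ER$-complete. The problem remains $\ER$-hard on graphs with $\gamma=n$ and $\ell=n+1$.
\end{theoremintro}

Hardness proofs for geometric problems usually force points into special position, and use the resulting incidences to add and multiply. That method is unavailable here, because $\rho$ ignores every null set of samples. We instead carry out exact arithmetic in the precision matrix, while the sample remains arbitrary. This gives our second result.

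\begin{theoremintro}
For every semialgebraic set $U\subseteq\R^k$ defined over $\mathbb{Q}$ there are a graph, a sample size, and a rational statistic $\theta$ of the sample $X$, with an almost everywhere positive density under Gaussian sampling, such that almost surely the pseudo-likelihood estimators exist if and only if $\theta(X)\notin U$.
\end{theoremintro}

One may also ask for existence at every sample in general position. The corresponding sample sizes are the Gaussian rank $\gamma^*$ of \citet{bendavid} and its pseudo-likelihood counterpart $\rho^*$. A related construction settles the complexity of both.

\begin{theoremintro}
For every fixed $n\geq 100$, deciding whether $\rho^*(\G)>n$ and deciding whether $\gamma^*(\G)>n$ are $\ER$-complete.
\end{theoremintro}

Section~\ref{sec:prelims} fixes notation and reviews related work. Section~\ref{sec:general} describes the directions along which the objectives can fail to have a minimum, and shows that these directions can simulate a circuit. Section~\ref{sec:ranks} states the main results. Appendix~\ref{app:proofs} contains the proofs, apart from membership in $\ER$, which is proved in Appendix~\ref{app:membership}. Appendix~\ref{app:table} summarizes the complexity of each rank, and Appendix~\ref{app:example} gives a small example.

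\section{Preliminaries, Notation, and Earlier Work} \label{sec:prelims}

A sample is a matrix $X\in\R^{n\times p}$. Its columns $x_v\in\R^n$ are indexed by the $p$ vertices of $\G$. It is in \emph{general position} if every set of at most $n$ columns is linearly independent. ``Almost every'' refers to Lebesgue measure. Let $\SG$ be the space of symmetric matrices whose off-diagonal entries vanish on the non-edges of $\G$. The \textsc{concord} and \textsc{conspace} objectives are
\begin{align*}
\mathrm{C}(\Omega)&=-2\sum_v\log\Omega_{vv}+\frac1n\sum_v\|X\Omega_{\cdot v}\|^2,\\
\mathrm{H}(\Omega)&=-2\sum_v\log\Omega_{vv}+\frac1n\sum_v\frac{\|X\Omega_{\cdot v}\|^2}{\Omega_{vv}}.
\end{align*}
Both are minimized over the matrices in $\SG$ with positive diagonal.

A \emph{dependency} on a vertex set $I$ is a vector $\lambda\in\R^p$ supported in $I$ with $X\lambda=0$. If $X$ is in general position and $|I|=n+1$, then a nonzero dependency on $I$ is unique up to scale and has no zero entry on $I$. As in rigidity theory, a \emph{stress} is a matrix $\Omega\in\SG$ with $X\Omega=0$. We call a nonzero stress with nonnegative diagonal an \emph{obstruction}. The \emph{degeneracy} $\delta(\G)$ is the least $d$ such that every nonempty subgraph has a vertex of degree at most $d$.

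The class $\ER$ consists of the decision problems that reduce in polynomial time to deciding an existential sentence over the reals. It lies between NP and PSPACE. We use two $\ER$-complete problems \citep[Propositions~3.2 and~3.5]{matousek}; see also \citet{schaefer}. The first is to decide whether one equation $f=0$ has a real solution. The second is to decide whether a system $f_1>0,\dots,f_r>0$ has one. In both, the polynomials are given as sums of monomials with binary integer coefficients and unary exponents.

The connection between sample sizes and rigidity is due to \citet{gross}. \citet{bernstein} characterized $\gamma$ by positive semidefinite stresses and listed its complexity as open; see also the survey by \citet{survey}. Their Theorem~1.19 states that $\gamma=\ell$ whenever $\gamma\leq3$ or $\ell\leq4$. Thus for $n\leq3$ we have $\rho\leq n$ exactly when $\ell\leq n$. This is a question about generic rigidity in dimension at most two, and is decidable in polynomial time \citep{lovasz}.

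Our construction starts from a classical fact. In high dimension, the generic stresses of a small complete bipartite graph have zero diagonal and are sums of products of dependencies on its two sides \citep{bolker}. Such graphs give the examples with $\gamma<\ell$ of \citet{blekherman}. Universality theorems originate with \citet{mnev}. The closest one that we know is due to \citet{panina}, and concerns planar frameworks whose stresses have a prescribed oriented matroid. There the prescribed data may force the points into special position. Here the graph is the only input, and the statement concerns almost every sample.

\section{General Characterization of Stresses} \label{sec:general}

We begin with the known existence criteria. The following statements are contained in Lemmas~1 and~2 and the proof of Theorem~1 of \citet{roycraft}.

\begin{restatable}{lemma}{lemcrit} \label{lem:crit}
\begin{enumerate}
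\item[(a)] Each of $\mathrm{C}$ and $\mathrm{H}$ has a unique minimizer if and only if there is no obstruction. If some obstruction has a nonzero diagonal, both are unbounded below.
\item[(b)] The Gaussian \textsc{mle} exists if and only if there is no nonzero positive semidefinite stress.
\item[(c)] If $X$ is in general position and $\delta(\G)<n$, then the only stress is zero.
\end{enumerate}
\end{restatable}

We next describe a class of graphs whose stresses can be written down completely. Take a finite set $V_0$, called the \emph{core}, and a set $F$ of \emph{forbidden pairs} of distinct core vertices. Take also finitely many \emph{blocks} $a$, each with two subsets $P_a,M_a\subseteq V_0$, which may overlap. Let $\Gamma$ be the graph on $V_0$ obtained by making every $P_a\cup M_a$ a clique. Assume that $\delta(\Gamma)<n$, so that in particular $|P_a\cup M_a|\leq n$, and that every block satisfies
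\begin{equation} \label{eq:size}
(n-|P_a|)(n-|M_a|)-\binom{n-|P_a\cup M_a|}{2}\geq 2n+1-|P_a| .
\end{equation}
The associated \emph{block graph} $\G$ is formed as follows. Delete the forbidden pairs from $\Gamma$. For each block add a set $A_a$ of $n+1-|P_a|$ new vertices and a set $B_a$ of $n$ new vertices. Join each vertex of $A_a$ to all of $B_a\cup M_a$, and each vertex of $B_a$ to all of $A_a\cup P_a$. Let $\lambda^a$ be a nonzero dependency on the $n+1$ vertices of $P_a\cup A_a$.

\begin{restatable}{lemma}{lemblock} \label{lem:block}
For almost every $X\in\R^{n\times p}$, the stresses of a block graph are exactly the matrices
\begin{equation} \label{eq:stress}
\Omega=\sum_a\left(\lambda^a(\mu^a)^\top+\mu^a(\lambda^a)^\top\right)
\end{equation}
that vanish on $F$, where $\mu^a$ is a dependency on $M_a\cup B_a$. The numbers $\mu^a_v$ with $v\in M_a$ are free linear coordinates on the space of matrices of the form \eqref{eq:stress}. No nonzero stress is positive semidefinite.
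\end{restatable}

Each forbidden pair therefore imposes one linear equation on the unknowns $\mu^a_v$. The coefficients $\lambda^a_u$ are determined by the sample, and we cannot choose them. However, a single coefficient can occur in several equations. We use this repetition to cancel all the coefficients except for a few chosen ratios, which play the role of variables.

A \emph{circuit} in the parameters $\theta_1,\dots,\theta_k$ is a finite directed acyclic multigraph. Its arcs are called wires, and its vertices are gates of the following kinds.
\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
Gate & Inputs & Outputs & Action\\
\hline
source & 0 & 1 & emits a free real number\\
adder & 2 & 1 & adds its inputs\\
fork & 1 & 2 & copies its input to both outputs\\
negation & 1 & 1 & multiplies by $-1$\\
$i$-multiplier & 1 & 1 & multiplies by $\theta_i$\\
probe & 1 & 0 & records its input\\
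\hline
\end{tabular}
\end{center}
If the sources emit $s\in\R^q$, the probes record a vector $T(\theta)s\in\R^m$, where $T$ is a matrix of integer polynomials. The circuit has \emph{load} at most $b$ if there are at most $b$ $i$-multipliers for each $i$. Call a rational map $\theta$ from $\R^{n\times p}$ to $\R^k$ \emph{faithful} if a Borel subset of $\R^k$ is null exactly when its preimage is null.

\begin{restatable}{lemma}{lemcircuit} \label{lem:circuit}
Let a circuit have $N$ gates and load at most $b$, where $b\geq2$, and let $n\geq3b+2$. One can construct a block graph with $O(n(N+k))$ vertices, in time polynomial in that number, and a faithful map $\theta$ with the following property. For almost every $X$ there is a linear bijection $s\mapsto\Omega(s)$ from $\R^q$ onto the stresses. The graph has a vertex for each probe, and the diagonal entry of $\Omega(s)$ there is a positive multiple of the corresponding entry of $T(\theta(X))s$. All other diagonal entries are zero.
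\end{restatable}

\begin{remark}
The statistics $\theta_i$ are simple. Regress one distinguished variable on two different sets of $n$ variables that have a regressor $g_i$ in common. Then $\theta_i$ is the ratio of the two fitted coefficients of $g_i$. Note also that the sample size in Lemma~\ref{lem:circuit} depends on the load but not on the size of the circuit.
\end{remark}

\section{Pseudo-likelihood ranks: universality and complexity} \label{sec:ranks}

By Lemma~\ref{lem:crit}, the ranks of \citet{roycraft} can be defined in terms of stresses.

\begin{definition}[Weak ranks]
$\rho(\G)$ is the least $n$ such that almost every $X\in\R^{n\times p}$ has no obstruction. $\gamma(\G)$ is defined in the same way, with nonzero positive semidefinite stresses in place of obstructions.
\end{definition}

\begin{definition}[Strong ranks]
$\rho^*(\G)$ and $\gamma^*(\G)$ are obtained by replacing ``almost every $X$'' with ``every $X$ in general position''.
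\end{definition}

\begin{definition}[Generic completion rank]
$\ell(\G)$ is the least $n$ such that almost every $X\in\R^{n\times p}$ has no nonzero stress.
\end{definition}

The last definition agrees with the usual one \citep{gross}. Each of these properties persists when $n$ increases, because a stress of $X$ is also a stress of $QX$ for any matrix $Q$ with $n$ columns. For the almost sure properties let $Q$ delete rows, and for the strong ranks take $Q$ generic.

Our first theorem describes the sets of samples on which estimation can fail.

\begin{restatable}[Universality]{theorem}{thmuniv} \label{thm:univ}
Let $U\subseteq\R^k$ be a semialgebraic set defined over $\mathbb{Q}$. For every sufficiently large $n$ there are a graph $\G$ and a faithful map $\theta$ such that the following holds for almost every $X\in\R^{n\times p}$. If $\theta(X)\in U$, then $\mathrm{C}$ and $\mathrm{H}$ are unbounded below. Otherwise each has a unique minimizer. The Gaussian \textsc{mle} exists in both cases.
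\end{restatable}

As the sample size grows, the probability of having a unique estimate is first zero, then possibly strictly between zero and one, and finally one. The next theorem shows that both transitions are hard to locate.

\begin{restatable}[Weak rank]{theorem}{thmweak} \label{thm:weak}
Fix $n\geq8$. The following problems, whose input is a graph $\G$, are $\ER$-complete.
\begin{enumerate}
\item[(a)] Decide whether $\rho(\G)>n$.
\item[(b)] Decide whether $\mathrm{C}$ and $\mathrm{H}$ have unique minimizers for a set of samples $X\in\R^{n\times p}$ of positive measure.
\end{enumerate}
Problem (a) remains $\ER$-hard on graphs with $\gamma(\G)=n$ and $\ell(\G)=n+1$.
\end{restatable}

In particular, it is $\ER$-hard to decide whether pseudo-likelihood needs more observations than maximum likelihood, and also whether $\rho=\ell$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm computes $\rho$. Unless $\mathrm{NP}=\mathrm{coNP}$, there is not even a general system of short, efficiently checkable certificates that eight observations suffice. On the graphs used for (a), a minimizer is almost surely unique whenever it exists, so hardness also holds for existence alone.

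The same construction limits what simulation can reveal about $\rho$.

\begin{restatable}{corollary}{corrare} \label{cor:rare}
There are a constant $c>0$ and graphs with arbitrarily large numbers $p$ of vertices such that, for eight independent observations from $\mathcal{N}(0,I_p)$,
\[
0<\Pr(\text{there is an obstruction})\leq 2^{-2^{cp}} .
\]
\end{restatable}

The strong ranks are sensitive to samples in special position, so for them we use cliques in place of bipartite blocks. The resulting stresses are semidefinite, and the Gaussian case is covered as well.

\begin{restatable}[Strong ranks]{theorem}{thmstrong} \label{thm:strong}
For every fixed $n\geq100$, deciding whether $\rho^*(\G)>n$ and deciding whether $\gamma^*(\G)>n$ are $\ER$-complete.
\end{restatable}

\begin{remark}
We have not optimized the constant $100$. Theorem~\ref{thm:weak}(a) leaves the sample sizes $4\leq n\leq7$ undecided. Our results also do not decide whether the weak Gaussian rank $\gamma$ is NP-hard, since block graphs almost surely have no nonzero semidefinite stress. The construction depends on the fact that the pseudo-likelihood constrains only the diagonal of $\Omega$.
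\end{remark}

\appendix

\section{Proofs of main results} \label{app:proofs}

\lemcrit*

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Part (b) is classical; see also \citet[Lemma~3.9]{bernstein}. We include the short arguments for (a) and (c).

Let $\Phi$ be an obstruction. If its diagonal is zero, both objectives are constant in the direction $\Phi$, so no minimizer is unique. Otherwise, along $I+t\Phi$ the logarithmic term tends to $-\infty$ while the other term does not increase.

If there is no obstruction, compactness gives $c>0$ with $\|X\Omega\|_F\geq c\|\Omega\|_F$ for all $\Omega\in\SG$ with nonnegative diagonal. The second terms of $\mathrm{C}$ and $\mathrm{H}$ are then at least $c^2\|\Omega\|_F^2/n$ and $c^2\|\Omega\|_F/n$. Both objectives therefore have compact sublevel sets and attain their minima. They are convex and $-\log$ is strictly convex, so two minimizers have the same diagonal. For a fixed diagonal, the objectives are strictly convex in $X\Omega$. The difference of two minimizers is thus a stress with zero diagonal, and so it is zero.

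For (c), suppose that a stress is nonzero. The vertices with nonzero columns induce a subgraph, which has a vertex of degree less than $n$. By symmetry of the stress, its column is a nonzero dependency on at most $n$ vertices. This contradicts general position.
\end{proof}

\lemblock*

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We may assume that $X$ is in general position. Let $\Omega$ be a stress. Fix a block and omit its index.

We first show that the diagonal of $\Omega$ vanishes on $A\cup B$, adapting the argument of \citet{bolker}. Let $\phi$ and $\psi$ be linear forms on $\R^n$ such that $\phi(x_u)=0$ for $u\in P$ and $\psi(x_u)=0$ for $u\in M$. Apply $\psi$ to the equation $X\Omega_{\cdot i}=0$ for $i\in A$, and apply $\phi$ to $X\Omega_{\cdot j}=0$ for $j\in B$. This gives
\[
\Omega_{ii}\psi(x_i)=-\sum_{j\in B}\Omega_{ij}\psi(x_j),\qquad
\Omega_{jj}\phi(x_j)=-\sum_{i\in A}\Omega_{ij}\phi(x_i).
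\]
Multiply these by $\phi(x_i)$ and $\psi(x_j)$ respectively, and sum. We obtain
\begin{equation} \label{eq:quadric}
\sum_{i\in A}\Omega_{ii}\,Q(x_i)=\sum_{j\in B}\Omega_{jj}\,Q(x_j)
\end{equation}
for every $Q$ in the span $\mathcal{Q}$ of the products $\phi\psi$.

Extend the vectors $x_u$, $u\in P\cup M$, to a basis of $\R^n$, with coordinate functions $\xi_u$. Then $\mathcal{Q}$ is spanned by the monomials $\xi_u\xi_v$ with $u\notin P$ and $v\notin M$. The number of distinct such monomials is the left side of \eqref{eq:size}, so $\dim\mathcal{Q}\geq|A|+|B|$. The space $\mathcal{Q}$ depends only on core columns. For almost every choice of the columns in $A\cup B$, evaluation at these columns gives linearly independent functionals on $\mathcal{Q}$. Indeed, choose the columns one at a time, each outside the zero set of a nonzero member of $\mathcal{Q}$ that vanishes at the earlier ones. Hence \eqref{eq:quadric} forces the diagonal to vanish on $A\cup B$.

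For $j\in B$, the column $\Omega_{\cdot j}$ is now a dependency on $P\cup A$, so it equals $\mu_j\lambda$ for a scalar $\mu_j$. For $i\in A$, the vector $\Omega_{\cdot i}/\lambda_i$ is a dependency on $M\cup B$. By symmetry its entry at $j\in B$ is $\mu_j$. Two such vectors differ by a dependency on $M$, which is zero because $|M|\leq n$. They are therefore all equal to one dependency $\mu$. Thus $\Omega$ and $\lambda\mu^\top+\mu\lambda^\top$ have the same columns on $A\cup B$.

Do this for every block and subtract the sum \eqref{eq:stress} from $\Omega$. The difference is supported on the core and is a stress of $\Gamma$. It is zero by Lemma~\ref{lem:crit}(c). Conversely, any matrix \eqref{eq:stress} that vanishes on $F$ lies in $\SG$ and is annihilated by $X$.

The columns in $B_a$ form a basis of $\R^n$, so arbitrary values on $M_a$ extend uniquely to a dependency $\mu^a$. Moreover $A_a$ is nonempty, and column $i\in A_a$ of \eqref{eq:stress} is $\lambda^a_i\mu^a$. The matrix therefore determines every $\mu^a$. Finally, a positive semidefinite matrix with $\Omega_{ii}=0$ has $\Omega_{\cdot i}=0$. For such a stress every $\mu^a$ is zero.
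\end{proof}

\lemcircuit*

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
\emph{Step 1: the construction.} Replace every wire by a directed path through six new vertices, called \emph{relays}. Gates and relays together are called \emph{nodes}, and ``neighbor'' refers to this subdivided circuit. Give each node $v$ a color $c(v)$ of its own, with three exceptions:
\begin{itemize}
\item the two out-neighbors of a fork share one color;
\item the two neighbors of a negation share one color;
\item the in-neighbors of all $i$-multipliers share a color $\alpha_i$, and their out-neighbors share another color $\beta_i$.
\end{itemize}
We keep $\alpha_i$ and $\beta_i$ as colors even if there is no $i$-multiplier. A relay is next to at most one gate, so these rules are consistent. Neighboring nodes have different colors. Two neighbors of a node have the same color only in the first two cases listed.

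The \emph{ports} of a node are the colors of its neighbors. A probe has its own color as an additional port. The core consists of the nodes and of new vertices $g_0,g_1,\dots,g_k$. There is one block for each color $a$. The set $M_a$ consists of the nodes with port $a$. The set $P_a$ consists of $g_0$, the nodes of color $a$, and also $g_i$ if $a\in\{\alpha_i,\beta_i\}$. The forbidden pairs are
\begin{itemize}
\item $\{u,v\}$ for neighboring nodes $u$ and $v$;
\item $\{v,g_0\}$ for every relay, adder, fork and probe $v$;
\item $\{v,g_i\}$ for every $i$-multiplier $v$.
\end{itemize}
There are $O(N+k)$ core vertices and blocks, which gives the stated size.

\emph{Step 2: condition \eqref{eq:size}.} Suppose that $a$ is not the color of a probe. Then $P_a$ and $M_a$ are disjoint, $2\leq|P_a|\leq b+2$, and $|M_a|\leq2b$. For disjoint sets the left side of \eqref{eq:size} equals
\[
\binom{n+1}{2}-\binom{|P_a|+1}{2}-\binom{|M_a|+1}{2}.
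\]
At $n=3b+2$ this is at least $2b(b+2)\geq6b+3=2n-1$, as required. It grows by $n+1$ when $n$ grows by one, so \eqref{eq:size} also holds for larger $n$. For the color of a probe, $|P_a|=|M_a|=2$ and $|P_a\cup M_a|=3$. The left side is then $\binom n2-2$, which is at least $2n-1$ for $n\geq8$.

\emph{Step 3: the degeneracy of $\Gamma$.} A node lies only in the cliques $P_a\cup M_a$ of its own color and of its neighbors' colors. Each clique has at most $3b+2$ vertices. The \emph{depth} of a relay is its distance from the nearest gate. It is $1$, $2$ or $3$, and only relays of depth $1$ fall under the three exceptions. Delete the vertices of $\Gamma$ in the following order.
\begin{enumerate}
\item Relays of depth $3$. Each is adjacent in $\Gamma$ to four relays and to $g_0$.
\item Relays of depth $2$. Every remaining vertex adjacent to such a relay lies in the clique of the color of its neighbor of depth $1$. Its degree is at most $3b+1$.
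\item Relays of depth $1$. The clique of the relay's own color now contains at most $b$ relays, at most $b$ gates, $g_0$, and possibly one $g_i$. The clique of the color of the neighboring gate supplies at most two further relays. The degree is at most $2b+3\leq3b+1$.
\item Gates. Each is now adjacent only to $g_0$, to at most one $g_i$, and to at most $b-1$ other multipliers.
\item The vertices $g_1,\dots,g_k$, which now have degree one, and finally $g_0$.
\end{enumerate}
Hence $\delta(\Gamma)\leq3b+1<n$, and Lemma~\ref{lem:block} applies.

\emph{Step 4: the stresses.} Scale each $\lambda^a$ so that $\lambda^a_{g_0}=1$. Define
\[
\theta_i(X)=\lambda^{\alpha_i}_{g_i}\big/\lambda^{\beta_i}_{g_i}.
\]
A node $v$ belongs to $P_a$ only for $a=c(v)$. Write $\lambda_v=\lambda^{c(v)}_v$, which is nonzero, and use the coordinates $t^a_v=\mu^a_v/\lambda_v$. There is one for each port $a$ of $v$, and $t^a_v=0$ when $a$ is not a port. No vertex $g_i$, $0\leq i\leq k$, lies in any $M_a$. For nodes $u,v$ and $1\leq i\leq k$, formula \eqref{eq:stress} therefore gives
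\begin{align}
\Omega_{uv}&=\lambda_u\lambda_v\left(t^{c(v)}_u+t^{c(u)}_v\right), \label{eq:arc}\\
\Omega_{vg_0}&=\lambda_v\sum_a t^a_v, \label{eq:sum}\\
\Omega_{vg_i}&=\lambda_v\lambda^{\beta_i}_{g_i}\left(\theta_i\,t^{\alpha_i}_v+t^{\beta_i}_v\right). \label{eq:gain}
\end{align}
By \eqref{eq:arc}, the forbidden pairs of the first kind say that each arc $u\to v$ carries a well-defined value
\[
t^{c(v)}_u=-t^{c(u)}_v .
\]
We now read off the remaining conditions at each node.
\begin{itemize}
\item A source has one port and no further equation. Its outgoing value is free.
\item A relay or adder has one port for each incident arc. By \eqref{eq:sum}, its outgoing value is the sum of its incoming values.
\item The two outgoing arcs of a fork use the same port, so they carry the same value. By \eqref{eq:sum}, this equals the incoming value.
\item A negation has a single port, with coordinate $t$. Its incoming value is $-t$ and its outgoing value is $t$.
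\item At an $i$-multiplier, \eqref{eq:gain} says that the outgoing value is $\theta_i$ times the incoming value.
\item At a probe $v$, \eqref{eq:sum} says that $t^{c(v)}_v$ is the incoming value.
\end{itemize}
This accounts for all coordinates and all forbidden pairs. Since the circuit is acyclic, every choice of source values $s$ extends to exactly one solution. Taking $u=v$ in \eqref{eq:arc} gives
\[
\Omega_{vv}=2\lambda_v^2\,t^{c(v)}_v .
\]
At a probe this is a positive multiple of the recorded value. No other vertex lies in the supports of both $\lambda^a$ and $\mu^a$ for any $a$, so all other diagonal entries vanish.

\emph{Step 5: $\theta$ is faithful.} The map is rational by Cramer's rule. Choose a vertex $j_i\in A_{\alpha_i}$ for each $i$, and fix all the other columns in general position. This fixes each $\lambda^{\beta_i}$. Expand $x_{j_i}=\sum_u\xi^i_ux_u$ in the basis formed by the other columns of $P_{\alpha_i}\cup A_{\alpha_i}$. Then $\theta_i$ is a nonzero constant times $\xi^i_{g_i}/\xi^i_{g_0}$. The numbers $\xi^i_u$ are linear coordinates for the $k$ free columns. If we fix all of them except $\xi^1_{g_1},\dots,\xi^k_{g_k}$, with every $\xi^i_{g_0}\neq0$, then $\theta$ is a linear bijection of $\R^k$. Fubini's theorem completes the proof.
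\end{proof}

\thmuniv*

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Up to a null set, $U$ is a finite union $U_1\cup\dots\cup U_q$, where each $U_j$ is defined by finitely many strict inequalities $f>0$ with nonzero integer polynomials $f$. If $U$ is null, use the single inequality $-1>0$.

Build a circuit with one source $s_j$ for each $U_j$. Its probes record $s_j$ and the products $f(\theta)s_j$, for the polynomials $f$ that define $U_j$. Chains of multipliers produce the monomials, and forks, adders and negations produce their integer combinations. Apply Lemma~\ref{lem:circuit}.

For almost every $X$, an obstruction corresponds to a vector $s\neq0$ for which every probe is nonnegative. Such a vector exists exactly when, for some $j$, all the polynomials defining $U_j$ are nonnegative at $\theta(X)$. Since $\theta$ is faithful, this condition agrees almost everywhere with $\theta(X)\in U$. The probes $s_j$ ensure that every obstruction has a nonzero diagonal. The theorem now follows from Lemma~\ref{lem:crit} and the last assertion of Lemma~\ref{lem:block}.
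\end{proof}

Both hardness proofs use a standard normal form. A \emph{monotone program} is a list of values, each of which is the constant $1$, an input variable, or the sum or product of two earlier values. Given an integer polynomial $f$, replace its vector of variables by a difference $z'-z''$. Write $1$ as $(1+1)-1$, and carry every intermediate result in the evaluation of $f$ as a formal difference. In polynomial time this produces a monotone program with two values $f^+$ and $f^-$ such that
\begin{equation} \label{eq:monotone}
f(z'-z'')=f^+(z',z'')-f^-(z',z'').
\end{equation}
Every real vector is a difference of two positive vectors, so nothing is lost by requiring the inputs to be positive.

\thmweak*

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Membership is proved in Appendix~\ref{app:membership}. For hardness, take a system $f_1>0,\dots,f_r>0$. We may assume that no $f_j$ is the zero polynomial. Form a monotone program that contains all the values $f_j^\pm$. The system is solvable exactly when some positive input satisfies $f_j^+>f_j^-$ for all $j$.

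\emph{Step 1: reduction to load two.} To each value $y$ of the program we attach two polynomials $\underline y$ and $\overline y$, which will bound it from below and above. For the constant, both are $1$. For an input, both are a parameter representing that input. For a sum, add the corresponding polynomials. For a product $y=y_1y_2$, introduce two new parameters $\eta,\zeta$ and put
\[
\underline y=\eta\,\underline{y_2},\qquad \overline y=\zeta\,\overline{y_2}.
\]
Let $\theta$ be the vector of all parameters. Let $h_1=1,h_2,\dots,h_m$ list the following polynomials:
\begin{itemize}
\item $\underline y$ and $\overline y$, for every value $y$;
\item $\underline{y_1}-\eta$ and $\zeta-\overline{y_1}$, for every product;
\item $\underline{f_j^+}-\overline{f_j^-}$, for every $j$.
\end{itemize}
None of these is the zero polynomial. For the last group, substitute $\eta=\underline{y_1}$ and $\zeta=\overline{y_1}$ throughout, and use \eqref{eq:monotone}.

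Let $U$ be the open set on which every $h_j$ is positive. If $\theta\in U$, then the inputs are positive, and induction along the program gives $0<\underline y\leq y\leq\overline y$. Hence $f_j^+>f_j^-$ for all $j$. Conversely, given a positive input satisfying these inequalities, define $\eta=(1-\varepsilon)\underline{y_1}$ and $\zeta=(1+\varepsilon)\overline{y_1}$ recursively. Then $\underline y$ and $\overline y$ tend to $y$ as $\varepsilon\to0$, and $\theta\in U$ for small $\varepsilon>0$. Thus $U$ is nonempty exactly when the original system is solvable.

A circuit of polynomial size with one source $s$ records $h_1s,\dots,h_ms$. It follows the definitions above with every quantity multiplied by $s$, and uses forks whenever a quantity is needed again. An input parameter needs one multiplier. A parameter $\eta$ needs two, one applied to $s$ and one applied to $\underline{y_2}\,s$. Likewise $\zeta$ needs two. The load is therefore at most two, and Lemma~\ref{lem:circuit} applies for every $n\geq8$.

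\emph{Step 2: problem (a).} Let $\G$ be the resulting graph. Since $h_1=1$, for almost every $X$ there is an obstruction exactly when every $h_j(\theta(X))\geq0$. Apart from a null set, this means that $\theta(X)\in U$. As $U$ is open and $\theta$ is faithful, $\rho(\G)>n$ if and only if $U$ is nonempty.

For almost every sample of size $n$, the stresses form a line spanned by some $\Omega\neq0$. Almost every additional row $z^\top$ has $z^\top\Omega\neq0$, so $\ell(\G)=n+1$. Lemma~\ref{lem:block} gives $\gamma(\G)\leq n$. Finally, add a disjoint clique on $n$ vertices. With $n$ observations it almost surely contributes no stress, and with $n-1$ it contributes a nonzero positive semidefinite one. The new graph has $\gamma=n$ and $\ell=n+1$, and the answer to (a) is unchanged.

\emph{Step 3: problem (b).} Reverse all wires of the circuit in Step~1, exchanging sources with probes and forks with adders. Each entry of $T(\theta)$ is a sum over directed paths, so this transposes $T$. The new circuit has sources $s_1,\dots,s_m$ and records $\sum_jh_js_j$. After adding forks, probes and one negation, it records
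\[
s_1,\ \dots,\ s_m,\ -\sum_jh_j(\theta)s_j .
\]
Its load is still at most two. Some $s\neq0$ makes all these numbers nonnegative if and only if some $h_j(\theta)\leq0$. For the corresponding graph and almost every $X$, there is therefore no obstruction exactly when $\theta(X)\in U$. This event has positive measure if and only if $U$ is nonempty.
\end{proof}

\corrare*

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
We use repeated squaring, as \citet{goodman} do for point configurations. Take the polynomials
\[
1,\qquad 1-2\theta_1,\qquad \theta_i\ \ (i\leq k),\qquad \theta_i^2-\theta_{i+1}\ \ (i<k).
\]
A circuit with one source $s$, load two and $O(k)$ gates records their products with $s$. With $n=8$, Lemma~\ref{lem:circuit} gives a graph with $k\leq p=O(k)$. Almost surely there is an obstruction exactly when all these polynomials are positive at $\theta(X)$. This event has positive probability, and it implies $|\theta_k|<\varepsilon:=2^{-2^{k-1}}$.

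The kernel of an $n\times(n+1)$ standard Gaussian matrix is a uniformly distributed line. Hence $\lambda^{\alpha_k}_{g_k}$ and $\lambda^{\beta_k}_{g_k}$ are each standard Cauchy. If their ratio has absolute value less than $\varepsilon$, then either the first has absolute value less than $\sqrt\varepsilon$ or the second has absolute value greater than $1/\sqrt\varepsilon$. The probability is thus at most $(4/\pi)\sqrt\varepsilon$, which gives the bound for large $k$.
\end{proof}

\thmstrong*

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Membership is proved in Appendix~\ref{app:membership}.

\emph{Step 1: clique blocks.} Take a core $V_0$, a set $F$ of forbidden pairs, and subsets $P_a\subseteq V_0$ with $|P_a|\leq n/2$. Let $\Gamma$ be the union of the cliques on the $P_a$, and assume that $\delta(\Gamma)<n$. Form $\G$ by deleting $F$ from $\Gamma$ and adding, for each $a$, a clique $A_a$ of $n+1-|P_a|$ new vertices joined to all of $P_a$. Consider the equations
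\begin{equation} \label{eq:clique}
\sum_{a\colon u,v\in P_a}\sigma_a\lambda^a_u\lambda^a_v=0\qquad(\{u,v\}\in F)
\end{equation}
in real numbers $\sigma_a$ and \emph{nonzero} real numbers $\lambda^a_u$, $u\in P_a$. We claim the following.
\begin{enumerate}
\item[(i)] If some $X$ in general position has a nonzero stress, then \eqref{eq:clique} has a solution in which some $\sigma_a\neq0$.
\item[(ii)] If \eqref{eq:clique} has a solution in which every $\sigma_a=1$, then some $X$ in general position has a nonzero positive semidefinite stress.
\end{enumerate}

For (i), let $\lambda^a$ be a nonzero dependency on $P_a\cup A_a$. Each column $i\in A_a$ of the stress $\Omega$ is a multiple of $\lambda^a$. By symmetry it equals $\sigma_a\lambda^a_i\lambda^a$, where $\sigma_a$ does not depend on $i$. Then $\Omega-\sum_a\sigma_a\lambda^a(\lambda^a)^\top$ is a stress of $\Gamma$, and it is zero by Lemma~\ref{lem:crit}(c). This proves (i).

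For (ii), extend $\lambda^a$ by ones on $A_a$ and zeros elsewhere. The matrix $\sum_a\lambda^a(\lambda^a)^\top$ is a positive semidefinite stress for every $X$ in the linear space
\[
\mathcal{X}=\{X\colon X\lambda^a=0\text{ for all }a\}.
\]
Let $Z$ be a set of $n$ vertices. We show that the columns in $Z$ can be prescribed arbitrarily within $\mathcal{X}$. Since $|A_a|>n/2$, the set $Z$ contains at most one $A_a$. If it contains $A_a$, then it omits some $u\in P_a$. Choose the other unprescribed core columns arbitrarily, and solve $X\lambda^a=0$ for $x_u$. For every block with $A_a\not\subseteq Z$, solve its equation for a column in $A_a\setminus Z$. Thus no $n\times n$ minor vanishes identically on $\mathcal{X}$, and a generic member of $\mathcal{X}$ is in general position.

\emph{Step 2: encoding an equation.} Let $f$ be an integer polynomial. Introduce a variable for each value of the monotone program in \eqref{eq:monotone}, and express $f^+=f^-$ as $f^+\cdot1=f^-$. We obtain a system of equations of the forms
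\[
y=1,\qquad y_1y_2=y_3,\qquad y_1+y_2=y_3 .
\]
If $f$ has a real zero, this system has a positive solution. If the system has any real solution, then $f$ has a real zero.

Put a core vertex $g$ in every $P_a$. By rescaling $\sigma_a$, we may assume that $\lambda^a_g=1$. Once all the blocks below have been created, list them in any order. For each two consecutive blocks $a,a'$, add a core vertex $w$ that lies in these two only, and forbid $\{w,g\}$. The equation $\sigma_a\lambda^a_w+\sigma_{a'}\lambda^{a'}_w=0$ can be satisfied exactly when $\sigma_a$ and $\sigma_{a'}$ are both zero or both nonzero. We may therefore assume from now on that every $\sigma_a$ is nonzero.

For a core vertex $u$ in blocks $a$ and $d$, call the ratio $u_{d/a}=\lambda^d_u/\lambda^a_u$ a \emph{slot}. Give each equation of the system three new blocks, denoted locally by $0,1,2$, and assign slots to its variables as follows.
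\begin{itemize}
\item For $y=1$, assign $g_{1/0}$ to $y$.
\item For $y_1y_2=y_3$, add a vertex $u$ in all three blocks. Assign $u_{1/0}$, $u_{2/1}$ and $u_{2/0}$ to $y_1$, $y_2$ and $y_3$.
\item For $y_1+y_2=y_3$, add vertices $u,w$ in all three blocks, a vertex $v$ in blocks $0,1$, and a vertex $v'$ in blocks $0,2$. Assign $u_{1/0}$ to $y_1$ and $u_{2/0}$ to $y_2$. Assign both $v_{1/0}$ and $v'_{2/0}$ to $y_3$. Forbid $\{w,u\}$, $\{w,v\}$ and $\{w,v'\}$.
\end{itemize}
Suppose that all slots assigned to the same variable are equal. The first two kinds of equation then hold automatically. For the third kind, \eqref{eq:clique} reads
\begin{gather*}
\sigma_0+\sigma_1w_{1/0}\,y_1+\sigma_2w_{2/0}\,y_2=0,\\
\sigma_0+\sigma_1w_{1/0}\,y_3=0,\qquad \sigma_0+\sigma_2w_{2/0}\,y_3=0 .
\end{gather*}
For nonzero $y_1,y_2,y_3$, these can be solved with nonzero $w_{1/0},w_{2/0}$ exactly when $y_1+y_2=y_3$.

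It remains to force slots to be equal. A \emph{tie} of $u$ and $v$ on $(a,d)$ is a new vertex $w$, lying in blocks $a$ and $d$ only, with $\{w,u\}$ and $\{w,v\}$ forbidden. Its two equations can be satisfied exactly when $u_{d/a}=v_{d/a}$. To \emph{link} slots $u_{d/a}$ and $v_{d'/a'}$ on four distinct blocks, add a vertex $r$ in these four blocks. Tie $r$ to $u$ on $(a,d)$, to $v$ on $(a',d')$, and to $g$ on both $(a,a')$ and $(d,d')$. The last two ties say that $\lambda^a_r=\lambda^{a'}_r$ and $\lambda^d_r=\lambda^{d'}_r$. The link can therefore be satisfied exactly when $u_{d/a}=v_{d'/a'}$.

Now list the slots of each variable in some order. Between each two consecutive slots insert an intermediate slot, given by a new vertex in two new blocks, and link it to both.

\emph{Step 3: conclusion.} A block is used by at most three slots. Each slot takes part in at most two links, and each link adds three vertices to each of its blocks. A block also contains $g$, at most four vertices from its equation or intermediate slot, and at most two vertices joining it to consecutive blocks. Hence $|P_a|\leq18+1+4+2=25$. Every core vertex other than $g$ lies in at most four blocks, so $\delta(\Gamma)\leq96$. Step~1 therefore applies for $n\geq100$, and the graph has polynomial size.

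If $f$ has a real zero, a positive solution of the system gives a solution of \eqref{eq:clique} with every $\sigma_a=1$. Then $\rho^*(\G)\geq\gamma^*(\G)>n$ by (ii). If $f$ has no real zero, then by (i) no sample in general position has a nonzero stress, and $\gamma^*(\G)\leq\rho^*(\G)\leq n$.
\end{proof}

\section{Complexity of the Gaussian and pseudo-likelihood ranks} \label{app:table}

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Question & Fixed $n$ & Complexity\\
\hline
$\ell>n$ & any & randomized polynomial time\\
$\gamma>n$, $\rho>n$ & $n\leq3$ & polynomial time\\
\hline
$\rho>n$ & $n\geq8$ & $\ER$-complete\\
unique estimate with positive probability & $n\geq8$ & $\ER$-complete\\
$\rho^*>n$, $\gamma^*>n$ & $n\geq100$ & $\ER$-complete\\
\hline
\end{tabular}
\end{center}
\caption{The first two rows follow from the earlier work reviewed in Section~\ref{sec:prelims}. The last three are Theorems~\ref{thm:weak} and~\ref{thm:strong}. The fourth row refers to the pseudo-likelihood estimators.}
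\end{table}

\section{Deciding the ranks by existential sentences} \label{app:membership}

We show that each problem in Theorems~\ref{thm:weak} and~\ref{thm:strong} belongs to $\ER$. We may assume that $p>n$, since otherwise a sample in general position has no nonzero stress.

\emph{The weak rank.} For a vertex set $L$, let $R_L(X)$ be the matrix of the linear map $\Omega\mapsto X\Omega$ on the space of matrices in $\SG$ whose diagonal vanishes outside $L$. Every entry of $R_L(X)$ is zero or an entry of $X$. Let $r_L$ be its maximum rank over all $X$. We claim that $\rho(\G)>n$ if and only if there are $L$, $X$ and $\Omega$ with
\begin{equation} \label{eq:witness}
\rank R_L(X)=r_L,\qquad 0\neq\Omega\in\ker R_L(X),\qquad \Omega_{vv}>0\ \ (v\in L).
\end{equation}
Almost every $X$ attains all the ranks $r_L$. If $\rho>n$, some such $X$ has an obstruction, and we take $L$ to be the support of its diagonal. Conversely, the kernel of $R_L$ varies continuously near a point of maximum rank. So \eqref{eq:witness} gives an obstruction for every sample in a neighborhood of $X$.

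To express the rank condition we use a rapidly growing sequence in place of a generic point, as in \citet{koiran}. Put $D=p^2$. Each minor of $R_L$ is an integer polynomial of degree at most $D$, and the absolute values of its coefficients sum to at most $D^D$. Let $X_0$ have the entries $\xi_1,\dots,\xi_{np}$ defined by
\[
\xi_1=D^D+2,\qquad \xi_{j+1}=\xi_j^{D+1}.
\]
Under this substitution, distinct monomials of degree at most $D$ become distinct powers of $\xi_1$. By Cauchy's bound on roots, a minor that is not identically zero does not vanish at $X_0$. Hence $\rank R_L(X_0)=r_L$. The rank condition in \eqref{eq:witness} is therefore equivalent to the existence of matrices $Q,Q'$ with $R_L(X_0)=QR_L(X)Q'$. The equations defining $X_0$ have polynomial size. The set $L$ can be encoded by variables in $\{0,1\}$ that multiply the columns belonging to diagonal entries. Thus \eqref{eq:witness} is an existential sentence of polynomial size.

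\emph{Positive probability.} The set of samples with an obstruction is closed, as one sees by normalizing $\|\Omega\|_F=1$. Its complement therefore has positive measure exactly when it is nonempty. A sample $X$ has no obstruction if and only if $R_\emptyset(X)$ has a left inverse and there are $Y\in\R^{n\times p}$ and numbers $d_v>0$ with
\[
\tr(Y^\top X\Omega)=\sum_vd_v\Omega_{vv}\qquad\text{for all }\Omega\in\SG .
\]
Indeed, this identity forces every obstruction to have zero diagonal, and the left inverse excludes that case. Conversely, suppose that there is no obstruction. Then $R_\emptyset(X)$ is injective, and the diagonals of stresses form a subspace that meets the nonnegative orthant only at zero. By Stiemke's theorem of the alternative, this subspace is orthogonal to a positive vector $d$. The functional $\sum_vd_v\Omega_{vv}$ then vanishes on the kernel of $\Omega\mapsto X\Omega$, which yields $Y$. It suffices to impose the identity on a basis of $\SG$, so we again obtain an existential sentence of polynomial size.

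\emph{The strong ranks.} For fixed $n$, general position is expressed by the nonvanishing of $\binom pn$ determinants of constant order. The existence of an obstruction is an existential condition. So is the existence of a nonzero stress of the form $QQ^\top$. This gives the required sentences for $\rho^*>n$ and $\gamma^*>n$.

\section{A small example} \label{app:example}

The sign constraints used above already appear on fifteen vertices. Take $n=7$, the core $\{u,v\}$, one block with $P=M=\{u,v\}$, and the forbidden pair $\{u,v\}$. Condition \eqref{eq:size} reads $15\geq13$. The block graph is the complete tripartite graph $K_{2,6,7}$. By Lemma~\ref{lem:block}, its stresses almost surely form the line given by $\lambda_u\mu_v+\lambda_v\mu_u=0$. Every nonzero stress on this line has
\[
\Omega_{uu}\Omega_{vv}=4\lambda_u\mu_u\lambda_v\mu_v=-4(\lambda_u\mu_v)^2<0 .
\]
There is no obstruction, and so $\rho(K_{2,6,7})\leq7<8=\ell(K_{2,6,7})$.

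This graph is $8$-connected. It therefore also shows that the lower bound $\kappa^*+1\leq\rho$ stated by \citet{roycraft}, where $\kappa^*$ is the largest connectivity of a subgraph, does not hold in general. \citet{bendavid} proves that bound for the strong rank $\gamma^*$, and it consequently holds for $\rho^*$. None of our proofs uses it.

\end{document}
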